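\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Approximate pairwise symmetry in a two-player voting game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and then Bob each choose a point of $\R^d$, where $d\ge2$, and each of finitely many voters supports the nearer of the two. For distinct voters, Stylianou described Alice's winning points: the other voters form pairs lying in exactly opposite directions from her, apart from at most one alternating planar configuration. We allow voters to coincide, and we allow Alice a head start. Suppose she wins at $x$, and that her head start plus the number of voters at $x$ is at most $k$, where $k\ge1$. We show that the other voters can be paired so that, for every $0<\eps\le1$, all but
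\[
O_d\big(\min\{k^2/\eps,\ k\eps^{-d/2}\}\big)
\]
of them are within angle $\eps$ of being opposite to their partners. This does not depend on the number of voters, and for each fixed $d$ it has the correct order for all $k$ and $\eps$. If the pairing may depend on $\eps$, we obtain the bound $O(k^2\eps^{-1}\log(2k/\eps))$, which does not depend on the dimension either. We also characterize the winning points exactly, and for fixed $k$ we find one, if it exists, in polynomial time.
\end{abstract}

\section{Introduction}

Let $S$ be a multiset of $n$ points in $\R^d$, called \emph{voters}, and write $m(x)$ for the number of voters located at $x$. Alice picks $a\in\R^d$, and Bob replies with $b\in\R^d$. Let $V_A$ be the number of voters strictly nearer to $a$ than to $b$ in Euclidean distance, and let $V_B$ be the number strictly nearer to $b$. Fix an integer $h\ge0$, Alice's \emph{head start}. We call $a$ a \emph{winning point} if $V_A+h\ge V_B$ for every reply $b$.

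When $d=1$, a median of $S$ always wins \cite{Black}. In higher dimensions, Plott \cite{Plott} discovered that an equilibrium of majority rule is tied to a pairing of the voters in opposite directions. Exact symmetry conditions were developed further in \cite{Matthews,EH,MS}, and algorithms for the case $h=0$ appear in \cite{Wu,BGM}. Our starting point is the work of Stylianou \cite{Sty}, who characterized the winning points in every dimension when $h=0$ and the voters are distinct. He also showed that, for $d\ge3$ and $n\ge3$, voters in general position admit no such point. One response to this fragility is to scale distances in Alice's favour \cite{ABGH}. Here we give her extra votes instead, and ask how much of the symmetry survives.

We begin with a simple criterion, which extends \cite[Theorem 1.1]{Sty}. For a fixed point $x$, put
\[
D(\theta)=\sum_{v\in S}\sgn\ip{\theta}{v-x},\qquad \Delta(x)=\max_{\theta\in\R^d}D(\theta).
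\]
We say that $S$ is \emph{$k$-balanced about $x$} if $\Delta(x)\le k$. Call $\theta$ \emph{generic} if $\ip{\theta}{v-x}\ne0$ for all voters $v\ne x$. If $\eta$ is generic and $t>0$ is small, then $\theta\pm t\eta$ are generic, and $D(\theta)$ is the average of $D(\theta\pm t\eta)$. Hence the maximum is attained at a generic vector.

\begin{theorem}\label{thm:easy}
The following are equivalent:
\begin{enumerate}[(i)]
\item $x$ is a winning point.
\item Every open half-space with $x$ on its boundary contains at most $(n+h)/2$ voters.
\item $S$ is $(h+m(x))$-balanced about $x$.
\end{enumerate}
If the affine hull of $S$ has dimension at least $h+2$, there is at most one winning point.
\end{theorem}

\begin{proof}
If $a=x$ and $b=x+t\theta$, with $\theta$ generic and $t>0$ small, then $V_B-V_A=D(\theta)-m(x)$. So (i) implies (iii). If $p$ voters satisfy $\ip{\theta}{v-x}>0$, then $2p-n\le D(\theta)-m(x)$, so (iii) implies (ii). Every voter with $\ip{b-x}{v-x}\le0$ prefers $x$ to $b\ne x$, so (ii) implies (i).

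Suppose that $x\ne y$ both win, and that the affine hull has dimension at least $h+2$. Choose voters $v_1,\dots,v_{h+1}$ such that $y-x$ and the vectors $v_i-x$ are linearly independent. Choose $\theta$ with $\ip{\theta}{y-x}=2$ and $\ip{\theta}{v_i-x}=1$ for all $i$. The half-spaces $\ip{\theta}{v-x}>0$ and $\ip{\theta}{v-y}<0$ cover $S$, and both contain every $v_i$. Then (ii) gives $n+h+1\le n+h$, which is absurd.
\end{proof}

The task is therefore to describe $k$-balanced sets. From now on $d\ge2$. We use the following terms, all relative to $x$.
\begin{itemize}
\item The \emph{defect} of two voters $u,v\ne x$ is the angle between $u-x$ and $x-v$. It is zero exactly when $x$ lies between them.
\item A \emph{pairing} is a collection of disjoint pairs of voters not at $x$. A voter not at $x$ is \emph{$\eps$-bad} if it is unpaired, or if its pair has defect greater than $\eps$.
\item A \emph{star} consists of an odd number of voters other than $x$, on distinct coplanar lines through $x$, such that a line making a half-turn about $x$ meets them alternately with its two halves.
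\item A \emph{flag of length $r$} is a chain $\{x\}=K_0\subset\dots\subset K_r$ of affine subspaces with $\dim K_i=i$. Its $i$th \emph{imbalance} is the absolute difference between the numbers of voters in the two open halves of $K_i\setminus K_{i-1}$.
\end{itemize}

The main results of \cite{Sty} (Theorems 1.2 and 1.3 there) concern $k\le1$. They say that, for distinct voters and $h=0$, the point $x$ wins if and only if the voters other than $x$ split into pairs of defect zero and at most $m(x)$ stars. For $k=2$ the sets are much more varied. Already in $\R^3$ they include the Gale diagrams of all neighbourly $2r$-polytopes with $2r+4$ vertices. In that setting $\Delta$ was studied by Padrol \cite[Section 9.3]{Padrol}, under the name \emph{covector discrepancy}.

Two features of Stylianou's description nevertheless extend to every $k$. The first is that a condition on all hyperplanes can be checked on subspaces of low dimension: on lines when $k=0$, and on planes when $k=1$.

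\begin{theorem}\label{thm:flags}
For every integer $k\ge0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $S$ is $k$-balanced about $x$.
\item $S\cap K$ is $k$-balanced about $x$ for every affine subspace $K\ni x$ with $\dim K\le k+1$.
\item In every flag of length at most $k+1$, the imbalances add up to at most $k$.
\end{enumerate}
If $d\ge k+1$, the number $k+1$ cannot be lowered.
\end{theorem}

The second feature is pairwise symmetry itself. Our main result determines, up to a factor depending only on $d$, how far it can fail.

\begin{theorem}\label{thm:main}
For each $d\ge2$ there are constants $C_d,c_d>0$ such that the following hold for every integer $k\ge1$.
\begin{enumerate}[(i)]
\item If $S$ is $k$-balanced about $x$, then there is a pairing in which, for all $0<\eps\le1$ simultaneously, the number of $\eps$-bad voters is at most
\[
C_d\min\{k^2/\eps,\ k\eps^{-d/2}\}.
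\]
\item For each $0<\eps\le1$ there is a set of at least $c_d\min\{k^2/\eps,\ k\eps^{-d/2}\}$ distinct voters in $\R^d\setminus\{x\}$ which is $k$-balanced about $x$, and in which every two voters have defect greater than $\eps$.
\end{enumerate}
\end{theorem}

In particular, whenever Alice wins at $x$ and $h+m(x)\le k$, all but $O_d(k^2)$ of the other voters can be paired so that the $j$th largest defect is $O_d(k^2/j)$, however large $n$ is. At the cost of a logarithm, we can also remove the dependence on the dimension.

\begin{theorem}\label{thm:free}
There is an absolute constant $C$ with the following property. If $k\ge1$, $0<\eps\le1$, and $S\subset\R^d$ is $k$-balanced about $x$, then some pairing, which may depend on $\eps$, has at most $Ck^2\eps^{-1}\log(2k/\eps)$ voters that are $\eps$-bad.
\end{theorem}

For $d\ge3$ and $\eps\le k^{-2}$, the three-dimensional case of Theorem \ref{thm:main}(ii) shows that this is best possible apart from the logarithm.

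The closest quantitative results that we know come from discrepancy theory. Alexander \cite{Alex90,Alex94} bounded the half-space discrepancy of a two-coloured set from below in terms of the separation between its points; see also \cite{CMS}. In our setting, his bound corresponds to the estimate $n=O_d(k^2/\eps)$ when the lines joining $x$ to the voters are pairwise at least $\eps$ apart. Theorems \ref{thm:main} and \ref{thm:free} assume no separation. One cannot reduce to the separated case by discarding nearly opposite pairs, because each deletion may increase $\Delta(x)$, and the number of deletions is unbounded. In the other direction, the examples in Theorem \ref{thm:main}(ii) with $k\ge\eps^{-(d-2)/2}$ could be obtained from Matou\v sek's upper bound for half-space discrepancy \cite{Mat}. Our construction covers all $k$.

We first treat the plane, as an elementary warm-up. Theorem \ref{thm:flags} then follows from a short argument by restriction and projection, of the kind used by Nill and Padrol \cite{NP,Padrol}. For the upper bounds, we cut space by about $\lambda$ random hyperplanes through $x$, and pair voters that lie in opposite cells. Random partitions are a familiar tool for matching problems (see \cite{Charikar}). We show that only $O(\lambda k^2)$ voters remain on average. The main difficulty is that a cell may be wide, and a union bound over all voters would bring in $n$. We avoid this by halving the set of hyperplanes repeatedly, and considering at each stage only the voters that are still unpaired. The last section gives the algorithm.

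\section{The result in two dimensions}

Deleting a pair of defect zero changes neither $D$ nor any imbalance. We use this throughout the paper.

\begin{prop}\label{prop:plane}
Let $d=2$. Then $S$ is $k$-balanced about $x$ if and only if the voters not at $x$ split into pairs of defect zero and at most $k$ stars. In that case, for each $0<\eps\le1$, some pairing has at most $ks$ voters that are $\eps$-bad, where $s$ is the largest odd integer less than $\pi/\eps$. The bound $ks$ is attained.
\end{prop}

\begin{proof}
Delete pairs of defect zero until none remain. Let $\theta$ make a half-turn, starting at a generic maximizer of $D$. Then $D(\theta)$ travels from $\Delta=\Delta(x)$ to $-\Delta$ without leaving $[-\Delta,\Delta]$. When $\theta^\perp$ passes a line carrying $w$ voters, $D$ changes by $\pm2w$. Regard this as $w$ steps of size $2$, one for each voter. Group the voters according to which of the $\Delta$ intervals $[-\Delta,-\Delta+2],\dots,[\Delta-2,\Delta]$ their step crosses. Each interval is crossed alternately downwards and upwards, an odd number of times, so each group is a star. Conversely, a star contributes $\pm1$ to $D$ at every generic vector.

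Arrange a star cyclically in the order of its lines. The defects of consecutive voters are the angles of rotation between consecutive lines. These add up to $\pi$, so fewer than $\pi/\eps$ of them exceed $\eps$. Cut the cycle at those places, or at one arbitrary place if there are none, and pair consecutive voters along each resulting path. The number left over is odd and less than $\pi/\eps$, so it is at most $s$.

Finally, take a regular $s$-gon centred at $x$, and put $k$ distinct voters on the ray from $x$ through each vertex. This is a union of $k$ stars, and every defect is at least $\pi/s>\eps$.
\end{proof}

For $d\ge3$, Theorem \ref{thm:main}(ii) with $\eps$ small shows that the number of stars needed can be of order at least $k^2$. So the planar description does not carry over.

\section{The result in higher dimensions}

In this section $x$ is the origin, and we discard the voters located there. The letters $C_d,c_d$ denote positive constants depending only on $d$, which may change from line to line.

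\subsection{Flags}

\begin{lemma}\label{lem:flag}
There is a flag whose imbalances are all positive and add up to at least $\Delta(0)$.
\end{lemma}

\begin{proof}
We use induction on the dimension, starting from dimension zero. Delete pairs of defect zero until none remain. If no voters are left, the flag of length zero works. Otherwise, take a region of the arrangement $\{v^\perp:v\in S\}$ on which $D=\Delta(0)$. One of its facets lies in $\ell^\perp$, for a line $\ell$ carrying $w\ge1$ voters, all on one ray. Crossing this facet changes $D$ by $\pm2w$, and the sign is negative by maximality. Hence $D(\theta')=\Delta(0)-w$ at a relative interior point $\theta'$ of the facet.

Project the voters outside $\ell$ orthogonally onto $\ell^\perp$. This preserves their inner products with $\theta'$. By induction, the projected voters have a flag with positive imbalances adding up to at least $\Delta(0)-w$. Take $\{0\}$ followed by the preimages of its members.
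\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flags}]
Assume (i), and let $\theta\in K$. Choose $\eta\in K^\perp$ that is not orthogonal to any voter outside $K$. For small $t>0$, the average of $D(t\theta+\eta)$ and $D(t\theta-\eta)$ equals $\sum_{v\in S\cap K}\sgn\ip{\theta}{v}$. This proves (ii).

Given a flag of length $r$, let $\theta_i\in K_i$ be a unit normal to $K_{i-1}$, pointing to a half with at least as many voters as the other. Put $\theta=\sum_i t^{r-i}\theta_i$. For small $t>0$, a voter $v\in K_i\setminus K_{i-1}$ has $\sgn\ip{\theta}{v}=\sgn\ip{\theta_i}{v}$. So $\sum_{v\in S\cap K_r}\sgn\ip{\theta}{v}$ is the sum of the imbalances, and (ii) implies (iii).

If (i) fails, take the flag from Lemma \ref{lem:flag}, and truncate it to length $k+1$ if it is longer. Its imbalances add up to at least $k+1$, so (iii) fails.

Lastly, $k+1$ linearly independent voters have $\Delta(0)=k+1$, while a subspace of dimension at most $k$ contains at most $k$ of them.
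\end{proof}

\subsection{Random hyperplanes}

For the two upper bounds, assume that $S$ is $k$-balanced about the origin, where $k\ge1$. We may assume that the voters are unit vectors. After putting pairs of defect zero into our pairing and deleting them, we may also assume that no two voters have defect zero. Put
\[
\beta(\lambda)=\min\{k^2\lambda,\ k\lambda^{d/2}\},\qquad\text{so that}\qquad \beta(\lambda)\le\beta(2\lambda)\le2^{d/2}\beta(\lambda).
\]

Let $\Pi$ be a finite set of generic unit vectors. The hyperplanes $\theta^\perp$, for $\theta\in\Pi$, divide the unit sphere into open \emph{cells}. Two voters $u,v$ are \emph{opposite for $\Pi$} if $u$ and $-v$ lie in the same cell. A \emph{remainder for $\Pi$} is obtained from $S$ by deleting opposite pairs until none are left. If $\Pi\ne\emptyset$, and $n_Z$ denotes the number of voters in a cell $Z$, then every remainder has exactly $|n_Z-n_{-Z}|$ voters in $Z\cup(-Z)$. If $\Pi=\emptyset$, it has at most one voter. In either case its size $N(\Pi)$ does not depend on the choices made. Note that if $\Pi'\subseteq\Pi$, then any remainder for $\Pi$ can be reduced further to a remainder for $\Pi'$.

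A \emph{Poisson set of mean $\lambda$} consists of a Poisson number, with mean $\lambda$, of independent uniform unit vectors. The next proof uses the positivity of power sums that underlies Schoenberg's work \cite{Schoenberg}.

\begin{lemma}\label{lem:remainder}
If $\Pi$ is a Poisson set of mean $\lambda\ge1$, then $\E N(\Pi)\le2k^2\lambda$ and $\E N(\Pi)\le C_d\beta(\lambda)$.
\end{lemma}

\begin{proof}
Let $Q=\frac12\sum_Z(n_Z-n_{-Z})^2$. This is the number of ordered pairs $(u,v)\in S\times S$ with $u,v$ in the same cell, minus the number with $u,-v$ in the same cell. A uniform hyperplane through the origin separates $u$ from $v$ with probability $\pi^{-1}\arccos\ip uv$. Writing $t=\lambda/\pi$ and $f(z)=e^{-t\arccos z}$, and taking $\theta$ uniform on the sphere, we get
\begin{equation}\label{eq:moments}
\E Q=\sum_{u,v\in S}\big(f(\ip uv)-f(-\ip uv)\big),\qquad
\E D(\theta)^2=\frac2\pi\sum_{u,v\in S}\arcsin\ip uv .
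\end{equation}

Write $f(z)=\sum a_pz^p$ and $\arcsin z=\sum b_pz^p$. We have $(1-z^2)f''-zf'=t^2f$, and $\arcsin$ satisfies the same equation with $t=0$. Therefore
\[
(p+1)(p+2)a_{p+2}=(p^2+t^2)a_p,\qquad (p+1)(p+2)b_{p+2}=p^2b_p,
\]
with $a_0=e^{-\pi t/2}$, $a_1=te^{-\pi t/2}$, $b_0=0$ and $b_1=1$. All coefficients are non-negative, so both expansions are valid on the closed interval $[-1,1]$. For odd $p$, the product formula for $\cosh$ gives
\[
\frac{a_p}{b_p}=te^{-\pi t/2}\prod_{\substack{1\le l<p\\ l\text{ odd}}}\Big(1+\frac{t^2}{l^2}\Big)\le te^{-\pi t/2}\cosh\frac{\pi t}{2}\le t .
\]
Also $M_p:=\sum_{u,v}\ip uv^p=\|\sum_u u^{\otimes p}\|^2\ge0$. So \eqref{eq:moments} yields
\[
\E Q=2\sum_{p\text{ odd}}a_pM_p\le2t\sum_{p\text{ odd}}b_pM_p=\lambda\,\E D(\theta)^2\le\lambda k^2 .
\]

The numbers $n_Z-n_{-Z}$ are integers, so $N(\Pi)\le1+Q$. This gives the first bound. There are at most $C_d(1+|\Pi|)^{d-1}$ cells, so the Cauchy--Schwarz inequality also gives $\E N(\Pi)\le1+(C_d\lambda^{d-1}\E Q)^{1/2}\le C_dk\lambda^{d/2}$.
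\end{proof}

Now fix $\lambda\ge1$. Let $\Pi_0\subseteq\Pi_1\subseteq\cdots$ be Poisson sets of means $2^j\lambda$, with independent increments. Let $\mathcal G_j$ be the $\sigma$-algebra generated by the sets $\Pi_j,\Pi_{j+1},\dots$. Given $\mathcal G_{j+1}$, the set $\Pi_j$ keeps each element of $\Pi_{j+1}$ independently with probability $1/2$.

Almost surely, for all large $j$, no two voters are opposite for $\Pi_j$. Put $L_j=S$ for such $j$. Working downwards, obtain $L_j$ from $L_{j+1}$ by repeatedly deleting the first pair, in some fixed order, that is opposite for $\Pi_j$. Then $L_0\subseteq L_1\subseteq\cdots$, each $L_j$ is a remainder for $\Pi_j$, and $L_j$ is $\mathcal G_j$-measurable.

The voters in $L_j$ depend on $\Pi_j$, so we cannot treat them as fixed points. The following lemma gets around this.

\begin{lemma}\label{lem:halving}
There is an absolute constant $c>0$ with the following property. For every subset $F$ of the sphere with normalized measure $\mu>0$, there are events $B_j(F)$, $j\ge0$, such that
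\[
\mathbb P\big(B_j(F)\mid\mathcal G_{j+1}\big)\le e^{-c(j+1)\lambda\mu},
\]
and such that, almost surely, if $\Pi_i\cap F=\emptyset$ then $B_j(F)$ occurs for some $j\ge i$.
\end{lemma}

\begin{proof}
Put $\eta_j=\frac1{4(j+1)^2}$ and $\kappa_j=\frac12\prod_{l\ge j}(1-\eta_l)$, so that $\frac14\le\kappa_j\le\frac12$. Call $j$ \emph{deficient} if $|\Pi_j\cap F|<\kappa_j2^j\lambda\mu$. Let $B_j(F)$ be the event that $j$ is deficient and $j+1$ is not. By the strong law of large numbers, only finitely many indices are deficient. If $\Pi_i\cap F=\emptyset$, then $i$ is deficient, and we can take $j$ to be the last deficient index.

Condition on $\mathcal G_{j+1}$, and suppose that $j+1$ is not deficient. Then $|\Pi_j\cap F|$ is binomial, with mean at least $\kappa_{j+1}2^j\lambda\mu$. For $j$ to be deficient, it must fall below $1-\eta_j$ times its mean. By Chernoff's inequality, this has probability at most $\exp(-\eta_j^22^{j-3}\lambda\mu)$. So $c=\min_{j\ge0}2^{j-7}(j+1)^{-5}$ works.
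\end{proof}

\subsection{Arbitrary dimension}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Put $y=2k/\eps\ge2$ and $\lambda=A\eps^{-1}\log y$, where $A$ is a large absolute constant. The pairs deleted in the construction of the $L_j$ form a pairing, whose set of unpaired voters is $L_0$. By Lemma \ref{lem:remainder}, we have $|L_0|\le4k^2\lambda$ with probability at least $1/2$. It is enough to show that, with probability at least $3/4$, no deleted pair has defect greater than $\eps$.

Let $u,v$ have defect greater than $\eps$. The set $F_{uv}$ of unit vectors $\theta$ for which $\theta^\perp$ separates $u$ from $-v$ has measure greater than $\eps/\pi$. If the pair is deleted in passing from $L_{i+1}$ to $L_i$, then $\Pi_i\cap F_{uv}=\emptyset$. Hence, for some $j\ge i$, the event $B_j(F_{uv})$ occurs and $u,v\in L_{j+1}$.

Put $q_j=y^{-cA(j+1)/\pi}$. Since $L_{j+1}$ is $\mathcal G_{j+1}$-measurable, Lemma \ref{lem:halving} shows that the probability of this happening at a given $j$, for at least one such pair, is at most
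\[
\E\min\{1,\ q_j|L_{j+1}|^2\}\le\sqrt{q_j}\;\E|L_{j+1}|\le2k^2\lambda\,\big(2y^{-cA/(2\pi)}\big)^{j+1}.
\]
We have $k^2\lambda\le Ay^3$. For large $A$, the sum over $j\ge0$ is therefore at most $8Ay^{3-cA/(2\pi)}\le1/4$.
\end{proof}

\subsection{Fixed dimension}

To remove the logarithm, we keep track of the sizes of the cells. Let $\delta_{\Pi'}(u)$ be the angular diameter of the cell of $\Pi'$ containing $u$. If $u,v$ are opposite for $\Pi'$, then their defect is at most $\delta_{\Pi'}(u)=\delta_{\Pi'}(v)$. For $\Pi'\subseteq\Pi$, define
\[
W_\lambda(\Pi,\Pi')=\sum_{u\in L}\big(1+\lambda\delta_{\Pi'}(u)\big)^d,
\]
where $L$ is a remainder for $\Pi$. This does not depend on the choice of $L$, because $\delta_{\Pi'}$ is constant on $Z\cup(-Z)$ for each cell $Z$ of $\Pi$. It is non-decreasing in $\Pi$ and non-increasing in $\Pi'$.

\begin{lemma}\label{lem:weighted}
For $\lambda\ge1$ and $\Pi_j$ as above, $\E W_\lambda(\Pi_5,\Pi_0)\le C_d\beta(\lambda)$.
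\end{lemma}

\begin{proof}
Let $0<t<\pi\lambda$ and $\alpha=t/(2\lambda)$. For each voter $u$, fix a $\frac14$-net of the unit sphere of $u^\perp$, of size at most $C_d$. For $w$ in this net, let $F_{u,w}$ be the set of unit vectors $\theta$ with
\[
0<\ip\theta u<\alpha/8,\qquad \ip\theta w<-1/2 .
\]
Its measure is at least $c_d\alpha$.

Suppose that $\lambda\delta_{\Pi_0}(u)>t$. Then the cell of $u$ contains a point $z=u\cos\varphi+w'\sin\varphi$, where $\alpha\le\varphi\le\pi$ and $w'\in u^\perp$ is a unit vector. Choose $w$ in the net with $\|w-w'\|\le\frac14$. Every $\theta\in F_{u,w}$ satisfies
\[
\ip\theta z\le\ip\theta u\cos\varphi-\tfrac14\sin\varphi<0<\ip\theta u,
\]
where for $\varphi\le\pi/2$ we used $\sin\varphi\ge2\alpha/\pi$. So $\Pi_0\cap F_{u,w}=\emptyset$, and some $B_j(F_{u,w})$ occurs.

Now $L_5\subseteq L_{j+5}$, and $L_{j+5}$ is $\mathcal G_{j+1}$-measurable. Lemmas \ref{lem:remainder} and \ref{lem:halving} give
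\[
\E\big|\{u\in L_5:\lambda\delta_{\Pi_0}(u)>t\}\big|\le C_d\sum_{j\ge0}e^{-c_d(j+1)t}\beta(2^{j+5}\lambda).
\]
The right side is at most $C_de^{-c_dt}\beta(\lambda)$ once $t$ exceeds a constant depending on $d$. For smaller $t$, the same bound on the left side follows from $\E|L_5|\le C_d\beta(\lambda)$. For $t\ge\pi\lambda$, the left side is zero. Integrating against $d(1+t)^{d-1}$ and adding $\E|L_5|$ completes the proof.
\end{proof}

This controls any one scale on average. To obtain a single pairing for all $\eps$, we must control all scales at once, and Markov's inequality is not enough for that. We will show that the hyperplanes chosen for one scale have little influence on much finer scales.

\begin{lemma}\label{lem:layers}
For every sufficiently large $J$, there are finite sets $\Lambda_0,\dots,\Lambda_J$ of generic unit vectors such that no two voters are opposite for $\Lambda_J$, and
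\[
W_{2^{j-1}}(\Lambda_0\cup\dots\cup\Lambda_j,\ \Lambda_{j-1})\le C_d\beta(2^j)\qquad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
Independently for each $j$, choose $t_j$ uniformly from $[2^j,2^{j+1}]$, and let $\Lambda_j$ be a Poisson set of mean $t_j$. For $0\le i<j\le J$, put
\[
W_{i,j}=W_{2^{j-1}}(\Lambda_i\cup\dots\cup\Lambda_j,\ \Lambda_{j-1}),\qquad X_{i,j}=\frac{W_{i,j}-W_{i+1,j}}{\beta(2^j)},
\]
with the convention $W_{j,j}=0$. Each $X_{i,j}$ is non-negative, and depends only on $\Lambda_i,\dots,\Lambda_j$. We claim that
\begin{equation}\label{eq:decay}
\E X_{i,j}\le A\,2^{i-j}
\end{equation}
for some constant $A=A(d)$.

Fix $j$, and write $\lambda=2^{j-1}$. Let $g(s)=\E W_\lambda(\Lambda_{j-1}\cup\Pi,\Lambda_{j-1})$, where $\Pi$ is an independent Poisson set of mean $s$. The function $g$ is non-decreasing. For $s\le16\lambda$, we can couple the sets so that $\Pi_0\subseteq\Lambda_{j-1}\subseteq\Lambda_{j-1}\cup\Pi\subseteq\Pi_5$. So Lemma \ref{lem:weighted} gives $g(2^{j+3})\le C_d\beta(2^j)$. This proves \eqref{eq:decay} for $i=j-1$.

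For $i\le j-2$, let $T=t_j+\sum_{i<l<j-1}t_l$. Then $T\le2^{j+2}$, and the density of $T$ is at most $2^{-j}$, because that of $t_j$ is. Hence
\[
\E(W_{i,j}-W_{i+1,j})=\E\big(g(T+t_i)-g(T)\big)\le2^{-j}\int_0^{2^{j+2}}\big(g(s+2^{i+1})-g(s)\big)\,ds\le2^{i+1-j}g(2^{j+3}),
\]
and \eqref{eq:decay} follows.

We now fix the sets $\Lambda_l$ one at a time. Put $\Phi_{-1}=0$ and
\[
\Phi_l=\sum_{\substack{0\le i\le l\le j\le J\\ i<j}}(3/2)^{j-l}\,\E(X_{i,j}\mid\Lambda_0,\dots,\Lambda_l).
\]
The variables $X_{l+1,j}$ are independent of $\Lambda_0,\dots,\Lambda_l$, so \eqref{eq:decay} gives
\[
\E(\Phi_{l+1}\mid\Lambda_0,\dots,\Lambda_l)\le\tfrac23\Phi_l+A\sum_{r\ge1}(3/4)^r=\tfrac23\Phi_l+3A .
\]
We can therefore choose $\Lambda_0,\dots,\Lambda_{J-1}$ in turn so that $\Phi_l\le9A$ for all $l<J$. After these choices, $\Phi_J\le18A$ with probability at least $1/2$. If $J$ is large, then with probability greater than $1/2$ no two voters are opposite for $\Lambda_J$. Choose $\Lambda_J$ with both properties. Finally, $W_{0,j}/\beta(2^j)=\sum_{i<j}X_{i,j}\le\Phi_j\le18A$ for every $j\ge1$.
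\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take the sets from Lemma \ref{lem:layers}. Put $R_J=S$. For $j=J,\dots,1$, delete opposite pairs from $R_j$ to obtain a remainder $R_{j-1}$ for $\Lambda_0\cup\dots\cup\Lambda_{j-1}$. The deleted pairs form our pairing.

Given $0<\eps\le1$, choose $i\ge1$ with $2^{i-1}\le1/\eps<2^i$. If $i\ge J$, there are only $|R_J|\le C_d\beta(1/\eps)$ voters in all. Otherwise, an $\eps$-bad voter $u$ either belongs to $R_i$, or is deleted from $R_j$ for some $j>i$. In the second case $\delta_{\Lambda_{j-1}}(u)>\eps$. By Lemma \ref{lem:layers}, the number of $\eps$-bad voters is at most
\[
C_d\beta(2^i)+C_d\sum_{j>i}\frac{\beta(2^j)}{(2^{j-1}\eps)^d}\le C_d\beta(2^i)\sum_{r\ge0}2^{-rd/2}\le C_d\beta(1/\eps).\qedhere
\]
\end{proof}

\begin{remark}
The proofs of Theorems \ref{thm:main}(i) and \ref{thm:free} use only that $\E D(\theta)^2\le k^2$ for a uniform unit vector $\theta$. So both hold under this weaker hypothesis.
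\end{remark}

\subsection{How many voters can be left over?}

Our examples are made of parallel rows of voters with alternating signs. We may reverse any row, and we need to choose the reversals so that the rows nearly cancel. For this we use the Gaussian form of the partial colouring method, due to Gluskin and Giannopoulos (see \cite{Gian}).

Let $\gamma$ be the standard Gaussian measure on $\R^s$. For $z\in\R^s$ and $I\subseteq[s]=\{1,\dots,s\}$, write $z(I)=\sum_{i\in I}z_i$. We need two known facts.
\begin{itemize}
\item If a family $\mathcal A$ of subsets of $[s]$ has VC-dimension at most $V$, where $V\ge1$, then for $t\ge0$ the set of $z$ with $\max_{I\in\mathcal A}|z(I)|>(C\sqrt V+t)\sqrt s$ has measure at most $e^{-t^2/2}$. Here $C$ is absolute. This is Dudley's bound combined with Gaussian concentration; see \cite[Chapters 5 and 8]{Ver}.
\item Closed convex sets $K,K'$ that are symmetric about the origin satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ \cite{Royen}.
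\end{itemize}

\begin{lemma}\label{lem:colour}
Let $B,V\ge1$. Suppose that a family $\mathcal A$ of subsets of an $M$-element set is a union of at most $BM$ families, each of VC-dimension at most $V$. Then there is $\chi\in\{-1,1\}^M$ with $|\chi(I)|=O_{B,V}(\sqrt M)$ for all $I\in\mathcal A$.
\end{lemma}

\begin{proof}
Suppose that $s$ elements are still uncoloured, and restrict $\mathcal A$ to them. Put
\[
\tau(s)=\big(C\sqrt V+\sqrt{2\log(16BM/s)}\big)\sqrt s,\qquad K=\{z\in\R^s:|z(I)|\le\tau(s)\text{ for all }I\in\mathcal A\}.
\]
The two facts give $\gamma(K)\ge(1-\frac{s}{16BM})^{BM}\ge e^{-s/8}$. Since $K$ is symmetric, $\gamma(K+v)\ge e^{-\|v\|^2/2}\gamma(K)$ for all $v$. So the translates $K+v$, with $v\in\{-\frac12,\frac12\}^s$, have total measure at least $2^se^{-s/4}>2^{s/2}$. Some point therefore lies in more than $2^{s/2}$ of them.

A Hamming ball of radius $s/10$ has at most $2^{s/2}$ elements. Hence two of the corresponding vectors $v,v'$ differ in more than $s/10$ places. The vector $v-v'\in2K$ has entries in $\{-1,0,1\}$, and we use its non-zero entries as colours. Repeating this until every element is coloured gives $|\chi(I)|\le2\sum_{j\ge0}\tau(0.9^jM)=O_{B,V}(\sqrt M)$, since $\tau$ is increasing on $(0,M]$.
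\end{proof}

\begin{lemma}\label{lem:grid}
For each $d\ge3$ there is a constant $A_d$ with the following property. If $q$ is even and $1\le r\le q$ is an integer, then there are $qr^{d-2}$ voters in $\R^d\setminus\{0\}$ with $\Delta(0)\le A_dr^{(d-2)/2}$, on distinct lines through the origin, every two of which have defect at least $1/(dq)$.
\end{lemma}

\begin{proof}
Let $Y=[r]^{d-2}$. For a colouring $\chi:Y\to\{-1,1\}$, to be chosen below, take the voters
\[
(-1)^i\chi(y)\,(q,i,y)\in\R^d\qquad(i\in[q],\ y\in Y).
\]
Each has length at most $q\sqrt d$, and any two have a $2\times2$ minor of absolute value at least $q$. So the sine of each defect is at least $1/(dq)$.

To bound $\Delta(0)$, it is enough to bound $|D(\theta)|$ for generic $\theta$ of the form $(\xi/q,-1,\zeta)$, with $\xi\in\R$ and $\zeta\in\R^{d-2}$. As $q$ is even,
\[
D(\theta)=\sum_{y\in Y}\chi(y)\sum_{i=1}^q(-1)^i\sgn(\xi+\ip\zeta y-i)=-2\chi(I_{\xi,\zeta}),
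\]
where
\[
I_{\xi,\zeta}=\{y\in Y:\ 0\le\xi+\ip\zeta y<q,\ \text{ and }\lfloor\xi+\ip\zeta y\rfloor\text{ is odd}\}.
\]

Let $(\xi',\zeta')\in[0,2)^{d-1}$ be the coordinatewise reduction of $(\xi,\zeta)$ modulo $2$. The parity condition depends only on $(\xi',\zeta')$. Divide $[0,2)^{d-1}$ into $4(4dr)^{d-2}\le C_d|Y|$ boxes, of side $1/2$ in the first coordinate and $1/(2dr)$ in the others.

Fix one box. For each $y$, the value $\xi'+\ip{\zeta'}y$ varies by less than $1$ over this box. So the parity of its integer part is decided by whether $\xi'+\ip{\zeta'}y\ge z_y$, for an integer $z_y$ depending only on $y$ and the box. Membership of $y$ in $I_{\xi,\zeta}$ is then decided by three affine inequalities in $(\xi,\zeta,\xi',\zeta')\in\R^{2d-2}$. It follows that the sets $I_{\xi,\zeta}$ belonging to this box have at most $C_ds^{2d-2}$ traces on any $s$ points. Their VC-dimension is therefore bounded in terms of $d$. Lemma \ref{lem:colour} now provides $\chi$.
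\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The planar example in Proposition \ref{prop:plane} has at least $k/\eps$ voters. This is enough if $d=2$, if $k<A_d$, or if $\eps>1/(4d)$.

Otherwise, let $q$ be the largest even integer not exceeding $1/(2d\eps)$, so that $q\ge1/(4d\eps)$. Let $r$ be the largest integer in $[q]$ with $A_dr^{(d-2)/2}\le k$. Take the set from Lemma \ref{lem:grid}, and replace each voter by $\lfloor k/(A_dr^{(d-2)/2})\rfloor$ distinct voters on the same ray. The new set is $k$-balanced, and all its defects exceed $\eps$.

If $r<q$, then $r^{d-2}\ge c_dk^2$ by maximality, and there are at least $c_dk^2/\eps$ voters. If $r=q$, there are at least $c_dkq^{d/2}\ge c_dk\eps^{-d/2}$ voters.
\end{proof}

\section{An algorithm for finding a winning point}

For distinct voters and $h=0$, Stylianou \cite{Sty} finds a winning point in polynomial time, with an exponent independent of $d$. Theorem \ref{thm:flags} gives the same conclusion for bounded head starts and bounded multiplicities.

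\begin{prop}
Fix $k$. Given $d$, $h$, and a multiset $S\subset\mathbb Q^d$ with $h+\max_xm(x)\le k$, one can decide in polynomial time whether a winning point exists, and find one if it does.
\end{prop}

\begin{proof}
If $h\ge n$, every point wins. Otherwise, by Theorem \ref{thm:easy}(ii), the winning points form the intersection of the convex hulls of all collections of more than $(n+h)/2$ voters. We may therefore pass to the affine hull of $S$, and assume that $S$ affinely spans $\R^d$.

Each of these convex hulls is an intersection of closed half-spaces whose boundaries are spanned by voters. (For a hull of lower dimension, extend an affine basis of it by further voters.) So the winning points form the intersection of those closed half-spaces that have such a boundary and contain more than $(n+h)/2$ voters. If $d\le h+2$, there are $O(n^{h+2})$ of them, and we use linear programming.

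Suppose that $d>h+2$. For each coordinate, project onto some $h+2$ coordinates that include it. The projected voters affinely span $\R^{h+2}$. By Theorem \ref{thm:easy}, a winning point projects to a winning point, and the projected game has at most one, which we compute as above. This either rules out a winning point, or determines the only possible one, say $x$.

It remains to test $x$, which we do using Theorem \ref{thm:flags} with $h+m(x)$ in place of $k$. The proof of that theorem shows that only flags with positive imbalances need to be checked. Each of these is generated by $x$ and a sequence of at most $k+1$ voters, so there are $O(n^{k+1})$ of them.
\end{proof}

\begin{remark}
Two logarithmic gaps remain. First, we do not know whether the logarithm in Theorem \ref{thm:free} is necessary. Second, define the total defect of a pairing to be the sum of the defects of its pairs, plus $\pi$ for each unpaired voter not at $x$. Integrating Theorem \ref{thm:main}(i) over $\eps\ge1/n$ shows that every $k$-balanced set has a pairing of total defect $O_d(k^2\log(2n))$. For $d\ge3$, part (ii) with $\eps$ small shows that order $k^2$ can be unavoidable. We do not know whether the factor $\log(2n)$ can be removed.
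\end{remark}

\end{document}
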